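# Dynamic quantile preferences in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the limit of the dynamic quantile model as the length $h$ of a period goes to zero. Uncertainty is a Brownian motion of any dimension, the horizon is finite, and payoffs are arbitrary uniformly continuous functions of the path. The iterated $\tau$-quantiles of all such payoffs have finite limits if and only if $-\Phi^{-1}(\tau)/\sqrt h$ converges to a number $\kappa$, where $\Phi$ is the normal distribution function. For $\kappa\ge0$, the limit is the smallest constant to which the payoff is almost surely equal under some belief that removes one dimension of variance at each instant and distorts the drift by at most $\kappa$. For the median there is exactly one such constant. The limit satisfies a law of iterated quantiles. For $\kappa\ge0$ and nested decision dates, the values of decision problems also converge, with arbitrary action sets and without concavity or monotonicity. In an isoelastic consumption problem, a median maximizer is indifferent to Gaussian return risk exactly when all shocks have proportional impulse responses. Otherwise the elasticity of intertemporal substitution determines whether she likes the risk.

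**Keywords.** Quantile preferences, continuous time, recursive utility, time aggregation, mean curvature flow.

**JEL classification.** C61, D81, E21.

## 1. Introduction

In the dynamic quantile model of de Castro and Galvao (2019), a decision maker (DM) evaluates next period's continuation value by its conditional $\tau$-quantile. The model is monotone and dynamically consistent, and, as in Manski (1988), $\tau$ describes the attitude toward risk. De Castro, Galvao, and Nunes (2025), henceforth CGN, develop its dynamic programming theory for general states and shocks.

This theory leaves two basic questions open. The first concerns the length of a period. Quantiles have no law of iterated expectations, so a monthly $\tau$-quantile maximizer is not a quarterly one. It is therefore unclear whether the model describes any preference that is independent of the analyst's calendar. For smooth certainty equivalents the answer is stochastic differential utility (Duffie and Epstein (1992), Kraft and Seifried (2014)), but that theory does not cover quantiles.

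The second question concerns the number of shocks. CGN obtain concavity, the Euler equation, and a closed-form consumption rule for a scalar shock that enters monotonically. In that case quantiles of sums are sums of quantiles. With several persistent shocks this argument is unavailable, and it is unclear what a nested quantile measures.

Our first contribution answers both questions for uniformly continuous payoffs of a $d$-dimensional Brownian path. We show that iterated quantiles at level $\Phi(-\kappa\sqrt h)$ converge as $h\to0$, and we identify the limit. Consider the beliefs under which the shock has drift at most $\kappa$ and has lost one of its $d$ dimensions of variance, in a direction that may change with the history. Every payoff is *almost surely constant* under some such belief. The constants that can arise form an interval. Its endpoints are the limit utilities of the DMs with parameters $\kappa$ and $-\kappa$, and at the median it is a single point.

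Our second contribution concerns choice. For $\kappa\ge0$, we prove a principle of optimality that links the discrete Bellman recursion to the best plan under the limit preference. For discounted Markov problems with additive noise, we derive the limiting recursive equation. We then apply the representation to consumption and to job search. In both applications, the behavior of a median maximizer changes qualitatively once there is a second shock.

The closest earlier work is in geometry. For a payoff $f(W_T)$ and no decisions, the iterated median is the thresholding scheme of Merriman, Bence, and Osher (1994). Evans (1993) and Barles and Georgelin (1995) prove that it converges to level-set mean curvature flow. See also Ishii, Pires, and Souganidis (1999), Swartz and Yip (2017), and Laux and Ullrich (2024). Buckdahn, Cardaliaguet, and Quincampoix (2001) and Soner and Touzi (2003) represent that flow by martingales that reach a target with probability one, and Larsson and Ruf (2020) study a related problem. For terminal payoffs at the median, our limit and its representation are essentially a combination of these results.

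Those arguments rest on a differential equation in a finite-dimensional state. Our results hold on path space, where there is no such state, and they allow arbitrary decisions. The proof uses no comparison principle. We construct a history of the discrete model that stays uniformly close to the continuous path. The idea of following an auxiliary trajectory comes from the "control with a guide" of Krasovskii and Subbotin (1988). The use of distance functions as barriers comes from Evans, Soner, and Souganidis (1992).

Within decision theory, our beliefs combine the drift distortions of Chen and Epstein (2002) with volatility distortions like those of Epstein and Ji (2014). The criterion differs from theirs, since it is not a minimum of expectations. Continuous-time limits of rescaled risk measures are studied by Stadje (2010), Madan, Pistorius, and Stadje (2017), and Engsner and Lindskog (2020).

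Section 2 introduces iterated quantiles and motivates the limit. Section 3 states the theoretical results, Section 4 gives the applications, and Section 5 concludes. The Appendix contains the proofs.

## 2. An introduction to iterated quantiles

For a random variable $Y$ and $\tau\in(0,1)$, let $Q_\tau[Y]=\inf\{c:\Pr[Y\le c]\ge\tau\}$. Let $W$ be a standard Brownian motion in $\mathbb R^d$.

Suppose first that the payoff is $W^1_T$ and that the DM takes a conditional quantile every $h$ units of time. Each period contributes $\sqrt h\,\Phi^{-1}(\tau)$, so her utility is $T\Phi^{-1}(\tau)/\sqrt h$. This suggests the parametrization
$$\tau=\Phi(-\kappa\sqrt h). \tag{1}$$
The median corresponds to $\kappa=0$, and larger $\kappa$ means more aversion to risk.

Now let the continuation value be a smooth function $\varphi$ with $\nabla\varphi(z)\neq0$, and put $n=\nabla\varphi/|\nabla\varphi|$. A standard computation, repeated in Appendix A.5, gives
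$$Q_\tau[\varphi(z+W_h)]=\varphi(z)+h\Big(-\kappa|\nabla\varphi|+\tfrac12\operatorname{tr}\big[(I-nn^\top)D^2\varphi\big]\Big)+o(h). \tag{2}$$
An expectation would have $I$ in place of $I-nn^\top$. Thus the quantile discards the variance in the direction that changes utility, but it keeps the variance along the indifference surface. When $d=1$ nothing is kept.

Continuation values need not be smooth or Markovian, and their gradients can vanish. So (2) only suggests the beliefs that we define next.

## 3. Theoretical results

### 3.1 Payoffs, beliefs, and notation

Let $\Omega_t$ be the space of continuous paths $\omega:[0,t]\to\mathbb R^d$ with $\omega(0)=0$, under the supremum norm $\|\cdot\|$. Fix a horizon $T$ and put $\Omega=\Omega_T$. We write $\mu$ for Wiener measure, and $\omega\oplus w$ for the path $\omega$ continued with the increments $w$.

**Assumption 1.** The payoff $F:\Omega\to\mathbb R$ is uniformly continuous. Its modulus is $m(\delta)=\sup\{|F(\omega)-F(\omega')|:\|\omega-\omega'\|\le\delta\}$.

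This covers discounted sums of uniformly continuous utilities of a state $dZ=b(Z)dt+\Sigma\,dW$, with $b$ Lipschitz and $\Sigma$ constant. It also covers dependence on running maxima and on moving averages. Since quantiles commute with continuous, strictly increasing functions, it is enough that such a transformation of the payoff satisfies the assumption.

Let $\pi$ be a partition $0=t_0<\dots<t_N=T$, with period lengths $\Delta_k=t_{k+1}-t_k$ and mesh $h=\max_k\Delta_k$. For $\kappa\in\mathbb R$, put $\tau_k=\Phi(-\kappa\sqrt{\Delta_k})$ and define
$$V_N=F,\qquad V_k(\omega)=Q_{\tau_k}[V_{k+1}(\omega\oplus W)],\quad\omega\in\Omega_{t_k}, \tag{3}$$
where $W$ runs for time $\Delta_k$. The *iterated quantile* of $F$ is $Q^\pi_\kappa[F]=V_0$.

Let $\mathcal A$ be the set of symmetric matrices $a$ with $0\le a\le I$ and $\operatorname{tr}a=d-1$. It is the convex hull of the projections $I-nn^\top$, $|n|=1$.

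**Definition 3.1.** For $\kappa\ge0$, the set of *beliefs* $\mathcal P_\kappa$ consists of the laws on $\Omega$ of the processes
$$X_t=\int_0^t\theta_s\,ds+M_t,\qquad\langle M\rangle_t=\int_0^ta_s\,ds,$$
where $M$ is a continuous martingale, $\theta$ and $a$ are progressively measurable, $|\theta_s|\le\kappa$, and $a_s\in\mathcal A$. A belief $P$ *certifies $F$ at $c$* if $P(F=c)=1$.

For $\kappa\ge0$ and $\kappa>0$, respectively, define
$$\mathcal Q_\kappa[F]=\inf_{P\in\mathcal P_\kappa}\operatorname*{ess\,sup}_PF,\qquad\mathcal Q_{-\kappa}[F]=\sup_{P\in\mathcal P_\kappa}\operatorname*{ess\,inf}_PF. \tag{4}$$

### 3.2 Existence and representation of the limit

The following is our main result.

**Theorem 3.2.** *Let Assumption 1 hold.*

*(i) For each $\bar\kappa>0$ there is $h_0>0$, depending only on $d$, $T$, and $\bar\kappa$, such that, for all $|\kappa|\le\bar\kappa$ and all partitions of mesh $h\le h_0$,*
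$$\big|Q^\pi_\kappa[F]-\mathcal Q_\kappa[F]\big|\le m(10h^{1/7}).$$

*(ii) For $\kappa\ge0$, some belief in $\mathcal P_\kappa$ certifies $F$ at $c$ if and only if $\mathcal Q_\kappa[F]\le c\le\mathcal Q_{-\kappa}[F]$.*

*(iii) In particular, $\mathcal Q_0[F]$ is the only constant at which a belief in $\mathcal P_0$ certifies $F$, and*
$$\mathcal Q_0[F]=\min_{P\in\mathcal P_0}\operatorname*{ess\,sup}_PF=\max_{P\in\mathcal P_0}\operatorname*{ess\,inf}_PF.$$

Removing one dimension of risk is thus always enough to make a payoff certain. With no drift, the resulting number does not depend on how this is done. We do not claim that the exponent $1/7$ is optimal.

The representation can be used to compute. Take $F=|W_T|$. Every $P\in\mathcal P_0$ has $E_P|X_T|^2=(d-1)T$, so $\mathcal Q_0[F]=\sqrt{(d-1)T}$. On the other hand, $\mathcal Q_0[|W^i_T|]=0$ for each $i$, because a belief can freeze any one coordinate.

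**Corollary 3.3.** *Let $F$ and $G$ satisfy Assumption 1.*

*(i) If $d=1$ and $\kappa\ge0$, then $\mathcal Q_\kappa[F]$ is the minimum of $F$ over the $\kappa$-Lipschitz paths.*

*(ii) $\mathcal Q_0[\phi(F)]=\phi(\mathcal Q_0[F])$ for every uniformly continuous $\phi:\mathbb R\to\mathbb R$, monotone or not.*

*(iii) If $P\in\mathcal P_0$ certifies $F$, then*
$$\operatorname*{ess\,inf}_PG\le\mathcal Q_0[F+G]-\mathcal Q_0[F]\le\operatorname*{ess\,sup}_PG.$$

*(iv) If $F$ is $\Lambda$-Lipschitz, then $|\mathcal Q_\kappa[F]-E[F(W)]|\le\Lambda(2\sqrt T+|\kappa|T)$ in every dimension.*

Part (i) says that, with one shock, the DM evaluates each payoff along a single pessimistic path. No monotonicity is needed. Part (ii) says that $\mathcal Q_0$ behaves like a simple quasi-state in the sense of Aarnes (1991).

Part (iii) gives a substitute for comonotonicity: $\mathcal Q_0$ is additive on any two payoffs that share a certifying belief. It also gives a necessary condition for optimality. At an optimum, no feasible change of payoff is bounded below by a positive constant on the support of a certifying belief.

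### 3.3 The law of iterated quantiles and time aggregation

For $\omega\in\Omega_t$, let $\mathcal Q_\kappa[F\mid t](\omega)=\mathcal Q_\kappa[F(\omega\oplus\cdot)]$, computed over the horizon $T-t$. This is a uniformly continuous payoff with horizon $t$.

**Theorem 3.4.** *(i) Under Assumption 1, $\mathcal Q_\kappa\big[\mathcal Q_\kappa[F\mid t]\big]=\mathcal Q_\kappa[F]$ for all $\kappa\in\mathbb R$ and $t\in(0,T)$.*

*(ii) Take equal periods $h=T/N$ and any levels $\tau_h\in(0,1)$, and put $\kappa_h=-\Phi^{-1}(\tau_h)/\sqrt h$. The iterated $\tau_h$-quantiles of all payoffs satisfying Assumption 1 have finite limits if and only if $\kappa_h$ converges to some $\kappa\in\mathbb R$. The limit is then $\mathcal Q_\kappa$. If $\kappa_h\to+\infty$ the limit is $\inf F$, and if $\kappa_h\to-\infty$ it is $\sup F$.*

The parameter that can be compared across frequencies is therefore $\kappa$. For example, (1) matches a quarterly $\tau=0.40$ with a monthly $\tau\approx0.44$. Holding $\tau<1/2$ fixed while shortening the period produces a DM who cares only about the worst path.

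### 3.4 Decisions and the principle of optimality

Let $Y$ be any set of actions, and let $\mathcal Y$ be a set of feasible step functions $y:[0,T)\to Y$. Let $\mathcal Y^\pi$ consist of those that are constant on each period of $\pi$. We consider only partitions for which $\mathcal Y^\pi$ is nonempty.

**Assumption 2.** The payoffs $F(y,\cdot)$, $y\in\mathcal Y$, have a common modulus of continuity $m$, and $\sup_yF(y,0)<\infty$.

The Bellman recursion is $V_N=F$ and
$$V_k(y_0,\dots,y_{k-1},\omega)=\sup_{y_k}Q_{\tau_k}\big[V_{k+1}(y_0,\dots,y_k,\omega\oplus W)\big]. \tag{5}$$
The supremum is over the actions for which $(y_0,\dots,y_k)$ extends to an element of $\mathcal Y^\pi$. Write $V^\pi=V_0$.

A *plan on $\pi$* is a map $\mathbf y:\Omega\to\mathcal Y^\pi$ with finitely many values, whose action in period $k$ is a Borel function of the path up to $t_k$. For $\kappa\ge0$, its utility is given by the first formula in (4):
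$$U(\mathbf y)=\inf_{P\in\mathcal P_\kappa}\operatorname*{ess\,sup}_PF(\mathbf y(X),X).$$

**Theorem 3.5 (Principle of optimality).** *Let Assumption 2 hold and $0\le\kappa\le\bar\kappa$. If $\pi$ has mesh $h\le h_0$, then*
$$\Big|V^\pi-\sup_{\mathbf y\text{ on }\pi}U(\mathbf y)\Big|\le m(10h^{1/7}).$$
*Hence, along nested partitions whose mesh tends to zero, $V^\pi$ converges to the supremum $v^*$ of $U$ over all plans on these partitions.*

No regularity in the action is required. From now on, $v^*$ refers to dyadic partitions.

### 3.5 The recursive equation

We now turn to a stationary problem of the form studied by CGN. The state $x$ lies in a Euclidean space and may have both endogenous and exogenous components.

**Assumption 3.** The discount rate is $\rho>0$, and $\Sigma$ is a constant matrix with $d$ columns. The drift $b(x,y)$ is bounded and Lipschitz in $x$, uniformly in $y\in Y$. The utility $u(x,y)$ is bounded and uniformly continuous in $x$, uniformly in $y$.

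With $\tau$ given by (1), let $v_h$ be the unique bounded, uniformly continuous solution of
$$v_h(x)=\sup_{y\in Y}\Big\{h\,u(x,y)+e^{-\rho h}Q_\tau\big[v_h(x+h\,b(x,y)+\Sigma W_h)\big]\Big\}. \tag{6}$$
It exists because the right side defines a contraction. Let $v^*_T(x)$ be the value $v^*$ of the payoff
$$F(y,\omega)=\int_0^Te^{-\rho t}u(x_t,y_t)\,dt,\qquad x_t=x+\int_0^tb(x_s,y_s)\,ds+\Sigma\omega(t),$$
when all step functions are feasible.

**Theorem 3.6.** *Let Assumption 3 hold and $\kappa\ge0$. As $h=2^{-j}\to0$, $v_h$ converges locally uniformly to $v=\lim_{T\to\infty}v_T^*$, the last limit being taken over integers. With $p=\Sigma^\top\nabla v$, the function $v$ satisfies*
$$\rho v=\sup_{y\in Y}\{u+b\cdot\nabla v\}-\kappa|p|+\tfrac12\operatorname{tr}\Big[\Big(I-\frac{pp^\top}{|p|^2}\Big)\Sigma^\top D^2v\,\Sigma\Big] \tag{7}$$
*in the viscosity sense, for all test functions with $p\ne0$ at the point of contact.*

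The last term in (7) is $|p|/2$ times the sum of the principal curvatures of the indifference surface in the space of shocks. We identify $v$ through plans and make no uniqueness claim for (7).

## 4. Applications

### 4.1 Intertemporal consumption

The DM owns one unit of an asset whose log value at time $t$ is
$$A_t=g(t)+\ell_t(\omega),\qquad\ell_t(\omega)=\int_0^tK(t-s)\cdot d\omega(s).$$
Here $g$ is continuous, and $K\in C^1([0,T];\mathbb R^d)$ lists the impulse responses to the $d$ shocks. Integration by parts defines $\ell_t$ on all of $\Omega$ and shows that it is Lipschitz, uniformly in $t$. For instance, $K(t)=(1,e^{-t})$ describes one permanent and one transitory shock.

The DM sells the asset at a rate $y_t>0$, with $\int_0^Ty_t\,dt<1$, and consumes $c_t=y_te^{A_t}$. Her period utility is $c^{1-\gamma}/(1-\gamma)$, with $\gamma>0$ and $\gamma\ne1$. An increasing transformation of lifetime utility is
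$$F(y,\omega)=\frac1{1-\gamma}\log\int_0^Te^{-\rho t}c_t^{1-\gamma}\,dt,$$
which satisfies Assumption 2. If the path $A$ were known in advance, the value would be
$$H(A)=\frac\gamma{1-\gamma}\log\int_0^T\exp\Big(\frac{(1-\gamma)A_t-\rho t}{\gamma}\Big)dt.$$

**Theorem 4.1.** *(i) Suppose $K(t)=K_1(t)e$ for a unit vector $e$ and a function $K_1\ge0$. Then, for every $\kappa\ge0$, $v^*=H(A^\kappa)$, where $A^\kappa_t=g(t)-\kappa\int_0^tK_1(s)\,ds$.*

*(ii) Let $\kappa=0$. If the vectors $K(t)$ span at most one dimension, then $v^*=H(g)$. Otherwise, $v^*>H(g)$ when $\gamma<1$, and $v^*<H(g)$ when $\gamma>1$.*

Part (i) is the counterpart of the closed form in CGN (Theorem 4.3), which has the DM planning along a quantile path of returns. Part (ii) shows that, at the median, this description is correct only when there is effectively one shock.

Each $A_t$ is normal with median $g(t)$, so a static median maximizer would be indifferent to the risk at every date, whatever her $\gamma$. With a permanent and a transitory shock, the dynamic median maximizer strictly prefers the riskless path $g$ exactly when her elasticity of intertemporal substitution $1/\gamma$ is below one. Her willingness to bear risk is therefore not determined by the quantile alone.

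### 4.2 Waiting for job offers

A worker will accept the best of $J$ offers at date $T$. Offer $i$ has log wage $\sigma_i\cdot W_T$, with $\sigma_i\in\mathbb R^d$. To a median maximizer, each offer by itself is worth zero. The option value of choosing among them is $O=\mathcal Q_0[\max_i\sigma_i\cdot W_T]$.

**Theorem 4.2.** *If the vectors $\sigma_i$ span at most one dimension, then $O=0$. Otherwise $O>0$. If the offers are the $d$ coordinates of $W_T$, then $|O-E\max_iW_T^i|\le2\sqrt T$.*

Thus the right to choose between a risky offer and a sure offer with the same median is worthless, while the right to choose between two imperfectly correlated risky offers is valuable. Since $E\max_iW^i_T\sim\sqrt{2T\log d}$, a median maximizer who faces many independent offers values the option, to first order, as an expected log wage maximizer does.

## 5. Conclusion

For uniformly continuous payoffs of a Brownian path, the dynamic quantile model has a continuous-time limit that is dynamically consistent and depends on a single parameter $\kappa$. For $\kappa\ge0$, the utility of a payoff is the lowest constant it can be made to equal by removing one dimension of variance and distorting the drift by at most $\kappa$.

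Uniform continuity excludes general stochastic integrals. Our results therefore do not cover unrestricted portfolio rebalancing or general stochastic volatility. We also do not obtain a general Euler equation for several shocks.

## Appendix

### A.1 Preliminaries

We use repeatedly that
$$\Pr\big[Y<Q_\tau[Y]\big]\le\tau\le\Pr\big[Y\le Q_\tau[Y]\big].$$
Quantiles are monotone and commute with the addition of constants. Hence each $V_k$ in (3) or (5) has modulus $m$ in $\omega$.

The pair $(\theta,a)$ in Definition 3.1 ranges over a fixed compact convex set. This gives three standard facts; see Liu and Neufeld (2019) for the first and Neufeld and Nutz (2017) for the others.

- $\mathcal P_\kappa$ is weakly compact.
- Under $P\in\mathcal P_\kappa$, the conditional law of the increments after a date $t$, given the past, is almost surely a belief for the remaining horizon.
- Continuing a belief after $t$ by one of finitely many beliefs, chosen as a Borel function of the past, produces a belief.

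### A.2 Tracking over one period

Fix $\Delta>0$, $r\ge\Delta^{1/7}$, and $\eta\in\mathbb R^d$ with $|\eta|\le r$. For $X,w\in\Omega_\Delta$, say that $X$ *tracks $w$ from $\eta$* if
$$\|X\|\le3r,\qquad\|w\|\le r,\qquad|\eta+X(\Delta)-w(\Delta)|\le r+\Delta^{6/5}.$$

**Lemma A.1.** *There is $\Delta_0>0$, depending only on $d$ and $\bar\kappa$, such that the following holds for $\Delta\le\Delta_0$, $r\ge\Delta^{1/7}$, and $0\le\kappa\le\bar\kappa$. Let $\tau=\Phi(-\kappa\sqrt\Delta)$, let $B\subset\Omega_\Delta$ be Borel, and let beliefs have horizon $\Delta$.*

*(a) Suppose that every connected Borel subset of $\Omega_\Delta\setminus B$ has Wiener measure at most $1-\tau$. Then there are a finite set $B_0\subset B$ and a Borel map $\eta\mapsto P_\eta\in\mathcal P_\kappa$, defined for $|\eta|\le r$ and taking finitely many values, such that $P_\eta$-almost surely $X$ tracks an element of $B_0$ from $\eta$.*

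*(b) Suppose that $\mu(B)\ge1-\tau$. Then there is a finite set $B_0\subset B$ such that, for every $|\eta|\le r$ and every $P\in\mathcal P_\kappa$, with positive probability $X$ tracks an element of $B_0$ from $\eta$.*

For the rest of this subsection, we divide time by $\Delta$ and space by $\sqrt\Delta$. The horizon becomes $1$, the drift bound becomes $q=\kappa\sqrt\Delta$, and $\tau=\Phi(-q)$. Put
$$R=r/\sqrt\Delta\ge\Delta^{-5/14},\qquad L=\log(1/\Delta),\qquad\delta=\Delta,\qquad\varepsilon=L^3\Delta^{5/7}.$$
Throughout, $\Delta$ is small and $C$ denotes constants that depend only on $d$. Then $q\le1$, $L^2/R$ is small, $L^3/R^2\le\varepsilon$, $\delta\le\varepsilon$, and $\mu(\|W\|>L/2)\le\delta$. The error allowed in the definition of tracking becomes $\Delta^{7/10}$, which exceeds $C\varepsilon$.

Let $S$ be a finite nonempty subset of $\{|z|\le L\}$, and let $\xi$ be standard normal in $\mathbb R^d$. Define
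$$f(z)=\operatorname{dist}(z,S),\qquad f_s(z)=Ef(z+\sqrt s\,\xi).$$
At almost every $z'$, the gradient $\nabla f(z')$ is the unit vector pointing from a nearest point of $S$ to $z'$. For nonzero vectors, $\big|v/|v|-z/|z|\big|\le2|v-z|/|z|$. Hence, if $|z|\ge R/2$ and $e=z/|z|$,
$$|\nabla f(z')-e|\le4(L+|z'-z|)/R\quad\text{for a.e. }z'. \tag{8}$$

**Lemma A.2.** *If $|z|\ge R/2$ and $0<s\le2$, then $1-C\varepsilon\le|\nabla f_s(z)|\le1$. Moreover, with $n=\nabla f_s(z)/|\nabla f_s(z)|$,*
$$|n^\top D^2f_s(z)\,n|\le C\varepsilon/\sqrt s.$$

*Proof.* Let $\Xi=\nabla f(z+\sqrt s\,\xi)$ and $p=E\,\Xi=\nabla f_s(z)$. By (8), $|\Xi-p|\le C(L+|\xi|)/R$. Since $|\Xi|=1$, we have $1-|p|^2=E|\Xi-p|^2\le C\varepsilon$. This proves the first claim.

Gaussian integration by parts gives $D^2f_s(z)\,n=s^{-1/2}E[\Xi\,(\xi\cdot n)]$. Also $2p\cdot\Xi=1+|p|^2-|\Xi-p|^2$, and $E[\xi\cdot n]=0$. Therefore
$$p^\top D^2f_s(z)\,n=-\frac1{2\sqrt s}E\big[|\Xi-p|^2\,\xi\cdot n\big],$$
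which is at most $C\varepsilon/\sqrt s$ in absolute value. ∎

The next lemma converts a bound on probabilities into a bound on the mean of $f$.

**Lemma A.3.** *Let $|x|\ge R/2$ and $|\beta|\le1$. Suppose that $\Pr[\xi\in U]\le\Phi(\beta)+\delta$ for every connected Borel set $U\subset\{|z|\le L\}$ on which $f(x+\cdot)>|x|+\delta$. Then $f_1(x)\le|x|+\beta+C\varepsilon$.*

*Proof.* Let $e=x/|x|$ and write $\xi=\xi'+\zeta e$ with $\xi'\perp e$. Put $G(\xi')=f(x+\xi')$, $\bar G=EG(\xi')$, and $\tilde G=G-\bar G$. We have $1-e\cdot\nabla f=|\nabla f-e|^2/2$ and $\xi'\cdot\nabla f=\xi'\cdot(\nabla f-e)$. Integrating (8) along segments, and using the continuity of $f$, gives
$$|f(x+\xi)-G(\xi')-\zeta|\le\frac{8|\zeta|(L+|\xi|)^2}{R^2},\qquad|G(\xi')-G(0)|\le\frac{4|\xi'|(L+|\xi'|)}{R}.$$
Thus $|f_1(x)-\bar G|\le C\varepsilon$ and $E\tilde G^2\le C\varepsilon$. Moreover, when $|\xi|\le L$, the first bound is at most $32\varepsilon$ and $|\tilde G(\xi')|\le1$.

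Let $C_1\ge33$ be a constant, and suppose that $\bar G>|x|+\beta+2C_1\varepsilon$. Consider
$$U=\big\{\xi'+\zeta e:\ |\xi'|\le L/2,\ \ -\beta-C_1\varepsilon-\tilde G(\xi')<\zeta\le L/2\big\}.$$
The lower limit for $\zeta$ lies in $[-3,3]$. So each point of $U$ is joined within $U$ to the disc at height $L/2$, and $U$ is connected. It lies in the ball of radius $L$, and on it
$$f(x+\xi)\ge\bar G+\tilde G(\xi')+\zeta-32\varepsilon>|x|+\delta.$$
On the other hand, $\zeta$ is independent of $\xi'$ and $E\tilde G=0$. Taylor's formula gives
$$\Pr[\xi\in U]\ge E\Phi(\beta+C_1\varepsilon+\tilde G)-\delta\ge\Phi(\beta)+\Phi'(2)C_1\varepsilon-E\tilde G^2-\delta.$$
For $C_1$ large, depending only on $d$, this exceeds $\Phi(\beta)+\delta$, a contradiction. Hence $\bar G\le|x|+\beta+2C_1\varepsilon$. ∎

*Proof of Lemma A.1.* Put $\beta=q$ in case (a) and $\beta=-q$ in case (b). In both cases, every connected Borel set disjoint from $B$ has Wiener measure at most $\Phi(\beta)$.

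**Step 1: the set $B_0$.** The ball $\{\|w\|\le L\}$ is connected and has measure at least $1-\delta$. Hence $B'=\{w\in B:\|w\|\le L\}$ is nonempty. Choose a finite $B_0\subset B'$ whose set of endpoints $S$ is $\delta$-dense in the set of endpoints of $B'$. Define $f$ from this $S$. Then
$$f(x+w(1))\le|x|+\delta\quad\text{for all }w\in B'\text{ and all }x.$$

Let $U$ be a set as in Lemma A.3. The set $\tilde U=\{w:\|w\|\le L,\ w(1)\in U\}$ is disjoint from $B$. It is also connected. Indeed, each $w\in\tilde U$ is joined by a segment in $\tilde U$ to the path $t\mapsto tw(1)$, and these linear paths form a copy of $U$. Thus $\Pr[\xi\in U]\le\mu(\tilde U)+\delta\le\Phi(\beta)+\delta$. By Lemma A.3,
$$f_1(x)\le|x|+\beta+C\varepsilon\quad\text{whenever }|x|\ge R/2. \tag{9}$$

**Step 2: a sufficient condition for tracking.** Let $x=\eta/\sqrt\Delta$, so that $|x|\le R$, and put $Z_t=x+X_t$. Define $\psi(t,z)=f_{1+\delta^2-t}(z)$ for $t\in[0,1]$. This function is smooth with bounded derivatives, and it satisfies
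$$\psi_t+\tfrac12\operatorname{tr}D^2\psi=0,\qquad\psi\ge|z|-L,\qquad|\psi(1,\cdot)-f|+|\psi(0,\cdot)-f_1|\le C\delta.$$
Let $\vartheta$ be the first time at which $|Z_t|\le R/2$, with $\vartheta=1$ if there is none. Consider the conditions
$$\psi(t,Z_t)\le R+q(1-t)+C\varepsilon\quad\text{for }t\le\vartheta, \tag{10}$$
$$|Z_t-Z_\vartheta|\le3\sqrt d\quad\text{for }t\ge\vartheta. \tag{11}$$
Together they give $|Z_t|\le2R$ for all $t$, and so $\|X\|\le3R$. If $\vartheta=1$, then (10) gives $f(Z_1)\le R+C\varepsilon$. If $\vartheta<1$, then (11) gives $f(Z_1)\le R/2+3\sqrt d+L\le R$. In either case $X$ tracks an element of $B_0$.

If $|x|\le R/2$, then $\vartheta=0$ and (10) is automatic. When verifying (10), we may therefore use (9). Before $\vartheta$, Lemma A.2 applies, and we write $n=\nabla\psi/|\nabla\psi|$.

**Step 3: case (a).** Until $\vartheta$, let $Z$ solve
$$dZ=-qn\,dt+(I-nn^\top)\,dW.$$
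The coefficients are Lipschitz on $\{|z|\ge R/2\}$. In Itô's formula the martingale term vanishes, and
$$d\psi(t,Z_t)=\big(-q|\nabla\psi|-\tfrac12n^\top D^2\psi\,n\big)dt.$$
Lemma A.2 and (9) give $\psi(t,Z_t)\le|x|+q-qt+C\varepsilon$, which implies (10).

After $\vartheta$, put $z_0=Z_\vartheta-(1,0,\dots,0)$ and let $dZ=(I-\nu\nu^\top)\,dW$, with $\nu=(Z-z_0)/|Z-z_0|$. Then $|Z_t-z_0|^2=1+(d-1)(t-\vartheta)$. So the solution is well defined and (11) holds.

The law of $Z-x$ is a belief. To obtain finitely many laws, use for each $x$ the law constructed for a nearest point of a finite $\delta$-net of $\{|x|\le R\}$. This increases $f(Z_1)$ by at most $\delta$.

**Step 4: case (b).** Let $X$ have drift $\theta$ and covariance rate $a$ as in Definition 3.1. Write $I-a=\sum_j\lambda_je_je_j^\top$, with unit vectors $e_j$ and probability weights $\lambda_j$. For a symmetric matrix $\Theta$,
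$$|e_j^\top\Theta e_j-n^\top\Theta n|\le2\|\Theta\|\sqrt{1-(e_j\cdot n)^2}.$$
Jensen's inequality then gives
$$\operatorname{tr}[(a-I)\Theta]\le-n^\top\Theta n+2\|\Theta\|\sqrt{n^\top an}.$$
Let $\Gamma=1+\sup\|D^2\psi\|$. Let $\varsigma^2=\nabla\psi^\top a\nabla\psi$ be the variance rate of $\psi(t,Z_t)$. Before $\vartheta$ we have $n^\top an\le4\varsigma^2$. Therefore the drift of $\psi(t,Z_t)$, which is $\theta\cdot\nabla\psi+\frac12\operatorname{tr}[(a-I)D^2\psi]$, is at most
$$q+\frac{C\varepsilon}{\sqrt{1+\delta^2-t}}+2\Gamma\varsigma\ \le\ \alpha(t)+\frac{\Gamma^2}{\delta}\varsigma^2,\qquad\text{where }\alpha(t)=q+\delta+\frac{C\varepsilon}{\sqrt{1+\delta^2-t}}.$$
Put
$$N_t=\psi(t,Z_t)-\psi(0,x)-\int_0^t\alpha(s)\,ds,\qquad\lambda=2\Gamma^2/\delta.$$
By Itô's formula, $e^{-\lambda N}$ has nonnegative drift up to $\vartheta$. It is a true submartingale there, because $N$ has bounded coefficients. If $N$ reached $\delta$ by time $\vartheta$ almost surely, optional stopping would give $1\le e^{-\lambda\delta}$, which is false. So, with positive probability, $N<\delta$ on $[0,\vartheta]$. On this event, (9) gives $\psi(t,Z_t)\le|x|-q+qt+C\varepsilon$, which implies (10).

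The event is determined by time $\vartheta$. Given the past at $\vartheta$, Doob's inequality shows that the martingale part of $X$ subsequently moves by at most $2\sqrt d$ with probability at least $3/4$. The drift adds at most $1$. Hence (10) and (11) hold together with positive probability. ∎

### A.3 Shadow paths

Return to the original units, and fix $0\le\kappa\le\bar\kappa$ and a partition of mesh $h$. Put $r_0=h^{1/7}$ and $r_{k+1}=r_k+\Delta_k^{6/5}$. Choose $h_0\le\Delta_0$ so that $Th_0^{1/5}\le h_0^{1/7}$. For $h\le h_0$ we then have $r_N\le2h^{1/7}$.

Alongside $X$, we build a *shadow* path $w$, one period at a time. Suppose that $w$ is defined up to $t_k$ and that $\eta_k=X(t_k)-w(t_k)$ satisfies $|\eta_k|\le r_k$. Select a set $B\subset\Omega_{\Delta_k}$ as a function of the shadow so far and, in a decision problem, of the actions $y_0,\dots,y_k$. Apply Lemma A.1 with $\Delta_k$ and $r_k$, and order the finite set $B_0$.

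If the next increment of $X$ tracks an element of $B_0$ from $\eta_k$, append the first such element to $w$. Then $|\eta_{k+1}|\le r_{k+1}$. Otherwise the construction *fails*.

The shadow takes finitely many values and is a nonanticipating Borel function of $X$. If the construction never fails, then
$$\|X-w\|\le5r_N\le10h^{1/7}, \tag{12}$$
and within each period $w$ stays within $2h^{1/7}$ of its starting point. There are two cases.

**(A)** If all selected sets satisfy the hypothesis of Lemma A.1(a), then under some $P\in\mathcal P_\kappa$ the construction almost surely never fails. To obtain $P$, use the law $P_{\eta_k}$ in period $k$.

**(B)** If all selected sets satisfy the hypothesis of Lemma A.1(b), then under every $P\in\mathcal P_\kappa$ it succeeds with positive probability. This follows by induction on $k$, because the conditional law of the next increment is almost surely a belief.

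Below we write $\epsilon=m(10h^{1/7})$.

### A.4 Proofs of Sections 3.2 and 3.3

*Proof of Theorem 3.2.* Let $\kappa\ge0$. Let $V_k^-\le V_k^+$ be the functions (3) for the levels $\tau_k\le1/2$ and $1-\tau_k$, respectively.

Fix $c\in[V_0^-,V_0^+]$. At a shadow with $V_k^-(w)\le c\le V_k^+(w)$, select
$$B=\{w':V^-_{k+1}(w\oplus w')\le c\le V^+_{k+1}(w\oplus w')\}.$$
The complement of $B$ is the union of the disjoint open sets $\{V^-_{k+1}(w\oplus\cdot)>c\}$ and $\{V^+_{k+1}(w\oplus\cdot)<c\}$. Each has measure at most $1-\tau_k$, and a connected subset of their union lies in one of them. So (A) applies. The completed shadow has $F(w)=c$. By (12),
$$\text{for each }c\in[V_0^-,V_0^+],\text{ some }P\in\mathcal P_\kappa\text{ has }|F-c|\le\epsilon\text{ almost surely.} \tag{13}$$

Next, at a shadow with $V_k^-(w)\ge V_0^-$, select $B=\{V^-_{k+1}(w\oplus\cdot)\ge V_0^-\}$. This set has measure at least $1-\tau_k$, so (B) applies. The same is true of $B=\{V^+_{k+1}(w\oplus\cdot)\le V_0^+\}$ at a shadow with $V_k^+(w)\le V_0^+$. Hence, for every $P\in\mathcal P_\kappa$,
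$$\operatorname*{ess\,sup}_PF\ge V_0^--\epsilon,\qquad\operatorname*{ess\,inf}_PF\le V_0^++\epsilon. \tag{14}$$
By (13) and (14), $\inf_P\operatorname{ess\,sup}_PF$ is within $\epsilon$ of $V_0^-$, and $\sup_P\operatorname{ess\,inf}_PF$ is within $\epsilon$ of $V_0^+$. This proves (i) for both signs of the parameter. When $\kappa=0$ we have $V_0^-=V_0^+$, so letting $h\to0$ shows that the two formulas in (4) agree.

If a belief certifies $F$ at $c$, then $\mathcal Q_\kappa[F]\le c\le\mathcal Q_{-\kappa}[F]$ by (4). Conversely, let $c$ lie in this interval. It is within $\epsilon$ of $[V_0^-,V_0^+]$, so (13) gives a belief under which $|F-c|\le2\epsilon$. Let $h\to0$ and take a weak limit point $P\in\mathcal P_\kappa$ of these beliefs. It gives probability one to each closed set $\{|F-c|\le1/j\}$, and so it certifies $F$ at $c$. This proves (ii), and (iii) follows. ∎

*Proof of Corollary 3.3.* For (i), note that $\mathcal A=\{0\}$ when $d=1$. So $\mathcal P_\kappa$ is the set of all laws on the compact set of $\kappa$-Lipschitz paths. For (ii), a belief that certifies $F$ at $c$ certifies $\phi(F)$ at $\phi(c)$. For (iii), apply the two formulas of Theorem 3.2(iii) to $F+G$.

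For (iv), take $P\in\mathcal P_{|\kappa|}$ that certifies $F$ at $\mathcal Q_\kappa[F]$. On an extension of the probability space, $X=\int\theta\,dt+\int a^{1/2}dW$ for a Brownian motion $W$. Since $\operatorname{tr}(I-a^{1/2})^2\le\operatorname{tr}(I-a)=1$, Doob's inequality gives $E\|X-W\|\le|\kappa|T+2\sqrt T$. Finally, $\mathcal Q_\kappa[F]=E[F(X)]$. ∎

*Proof of Theorem 3.4.* (i) Take partitions that contain $t$. By Theorem 3.2(i), the function (3) at date $t$ is within $\epsilon$ of $\mathcal Q_\kappa[F\mid t]$, uniformly in the history. Apply the remaining quantiles to both functions and let $h\to0$.

(ii) The payoff $W_T^1$ has iterated quantile $-\kappa_hT$, which proves necessity. For sufficiency, rescaling the drift of a belief shows that $|\mathcal Q_\kappa[F]-\mathcal Q_{\kappa'}[F]|\le m(T|\kappa-\kappa'|)$ when $\kappa\kappa'\ge0$. So $\mathcal Q_\kappa[F]$ is continuous in $\kappa$. The claim follows because Theorem 3.2(i) is uniform for bounded $\kappa$.

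Suppose $\kappa_h\to+\infty$. The iterated quantiles are at least $\inf F$. By monotonicity in $\tau$, their upper limit is at most $\mathcal Q_\kappa[F]$ for every $\kappa$. Fix a Lipschitz path $\omega_0$ and $\delta>0$, and add to $\omega_0$ a Brownian motion on a sphere of radius $\delta$ through the origin. (If $d=1$, add nothing.) The sum has covariance rate in $\mathcal A$ and bounded drift. Thus $\mathcal Q_\kappa[F]\le F(\omega_0)+m(2\delta)$ for large $\kappa$. Lipschitz paths are dense, so the limit is $\inf F$. The case $\kappa_h\to-\infty$ is symmetric. ∎

### A.5 Proofs of Sections 3.4 and 3.5

*Proof of Theorem 3.5.* First fix a plan $\mathbf y$ on $\pi$. Suppose that $V_k(y_0,\dots,y_{k-1},w)\le V_0$ at the current shadow, and let $y_k$ be the action that the plan takes along $X$. Select
$$B=\{V_{k+1}(y_0,\dots,y_k,w\oplus\cdot)\le V_0\}.$$
By (5), its complement has measure at most $1-\tau_k$. By (A) and (12), some belief has $F(\mathbf y(X),X)\le V_0+\epsilon$ almost surely. Thus $U(\mathbf y)\le V_0+\epsilon$.

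For the other bound, fix $\delta>0$. Suppose that $V_k(y_0,\dots,y_{k-1},w)\ge V_0-k\delta$ at the current shadow. Choose a feasible $y_k$ that attains the supremum in (5) at $w$ within $\delta$, and select
$$B=\{V_{k+1}(y_0,\dots,y_k,w\oplus\cdot)\ge V_0-(k+1)\delta\}.$$
This set has measure at least $1-\tau_k$. If the construction fails, continue with a fixed feasible extension of the actions already taken. This defines a plan $\mathbf y$ on $\pi$. By (B) and (12), $U(\mathbf y)\ge V_0-N\delta-\epsilon$. Let $\delta\to0$.

A plan on $\pi$ is also a plan on any refinement of $\pi$. So the suprema increase along nested partitions, which gives the last claim. ∎

**Remark A.4.** The proof evaluates the terminal function in (5) only at shadows. Suppose that (5) uses another payoff $F'$ satisfying Assumption 2. Suppose also that $|F'-F|\le\epsilon'$ on all paths that move by at most $2h^{1/7}$ from the start of each period. Then the bound in Theorem 3.5 holds with $\epsilon+\epsilon'$, where $U$ is still computed from $F$.

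*Proof of Theorem 3.6.* Fix an integer $T$. Let $v_h^T$ be the result of applying the operator in (6) to the zero function $T/h$ times. Then $|v_h-v_h^T|\le Ce^{-\rho T}$, with $C$ independent of $T$ and $h\le1$. By translation and scale invariance of quantiles, $v^T_h(x)$ is the value of (5) for the payoff
$$F'(y,\omega)=\sum_khe^{-\rho t_k}u(\hat x_k,y_k),\qquad\hat x_{k+1}=\hat x_k+hb(\hat x_k,y_k)+\Sigma\big(\omega(t_{k+1})-\omega(t_k)\big),$$
with $\hat x_0=x$.

By Gronwall's inequality, $F$ and $F'$ are uniformly continuous in $(x,\omega)$, uniformly in $y$ and $h$. On the paths of Remark A.4, the same inequality gives $|x_t-\hat x_k|=O(h^{1/7})$ for $t\in[t_k,t_{k+1}]$. So $\epsilon'\to0$, and $v_h^T(x)\to v_T^*(x)$. The convergence is locally uniform by equicontinuity. Letting $T\to\infty$ proves the first claim.

For (7), we follow the argument of Barles and Souganidis (1991). Let $\varphi$ be smooth with $p=\Sigma^\top\nabla\varphi(x)\ne0$. Put $n=p/|p|$, $\Theta=\Sigma^\top D^2\varphi(x)\Sigma$, and $L=\log(1/h)$. Write $W_h=\sqrt h\,(\xi'+\zeta n)$ with $\xi'\perp n$. Outside an event of probability at most $h$, we have $|\xi'+\zeta n|\le L$. There, for a fixed number $c$, Taylor's formula shows that the inequality
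$$\varphi(x+hb+\Sigma W_h)\le\varphi(x)+hb\cdot\nabla\varphi(x)+hc$$
takes the form
$$\zeta\le\sqrt h\,\big(c-\tfrac12\xi'^\top\Theta\xi'\big)/|p|+O(hL^3).$$
Its probability is therefore
$$\tfrac12+\Phi'(0)\sqrt h\,\big(c-\tfrac12\operatorname{tr}[(I-nn^\top)\Theta]\big)/|p|+o(\sqrt h).$$
Comparing this with $\tau=\frac12-\Phi'(0)\kappa\sqrt h+o(\sqrt h)$ gives
$$Q_\tau[\varphi(x+hb+\Sigma W_h)]=\varphi+h\Big(b\cdot\nabla\varphi-\kappa|p|+\tfrac12\operatorname{tr}[(I-nn^\top)\Theta]\Big)+o(h).$$
This includes (2). The error is uniform in $y$ and locally uniform in $x$, and only the values of $\varphi$ near $x$ matter.

If $v-\varphi$ has a strict local maximum at $x$, then $v_h-\varphi$ attains its maximum over a fixed small ball at points $x_h\to x$. In (6) at $x_h$, bound $v_h$ on that ball by $\varphi+(v_h-\varphi)(x_h)$, use the expansion, divide by $h$, and let $h\to0$. This gives the inequality $\le$ in (7). Minima give the reverse inequality. ∎

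### A.6 Proofs of Section 4

Averages of matrices in $\mathcal A$ belong to $\mathcal A$. Each matrix in $\mathcal A$ has a kernel of dimension at most one, since its eigenvalues are at most one and sum to $d-1$.

*Proof of Theorem 4.1.* (i) Under the belief that adds the drift $-\kappa e$ to a Brownian motion in $e^\perp$, we have $A=A^\kappa$ almost surely. So $U(\mathbf y)\le H(A^\kappa)$ for every plan.

For a deterministic plan $y$, the payoff depends only on $e\cdot\omega$. Its iterated quantiles are those of the model with $d=1$. By Theorem 3.2 and Corollary 3.3(i), its utility is the minimum of the payoff over $\kappa$-Lipschitz scalar paths. Since $K_1\ge0$, that minimum is attained at $A=A^\kappa$. The supremum over dyadic step functions $y$ is $H(A^\kappa)$.

(ii) When $\kappa=0$, the argument for (i) does not use the sign of $K_1$. This proves the first claim. Suppose now that the vectors $K(t)$ span at least two dimensions. For $\alpha\ne0$ and a positive continuous function $\chi$, consider the Lipschitz payoff
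$$G(\omega)=\frac1\alpha\log\int_0^T\chi(t)e^{\alpha\ell_t(\omega)}dt.$$
We claim that $\mathcal Q_0[G]-G(0)$ is nonzero and has the sign of $\alpha$.

Let $P\in\mathcal P_0$ certify $G$, and put $\bar a_s=E_Pa_s$. Then $E_P\ell_t=0$ and
$$\int_0^TE_P\ell_t^2\,dt=\int_0^T\!\!\int_0^{T-s}K(t)^\top\bar a_sK(t)\,dt\,ds.$$
For small $s$, the vectors $K(t)$ with $t\le T-s$ span at least two dimensions. They cannot all lie in the kernel of $\bar a_s$, so the integral is positive. Strict convexity of the exponential gives
$$e^{\alpha\mathcal Q_0[G]}=E_P\int_0^T\chi(t)e^{\alpha\ell_t}dt>\int_0^T\chi(t)\,dt=e^{\alpha G(0)},$$
which proves the claim.

If $\gamma>1$, apply the claim to $G=H(g+\ell)$, for which $\alpha=(1-\gamma)/\gamma<0$. Every plan has payoff at most $G$, so $v^*\le\mathcal Q_0[G]<H(g)$.

If $\gamma<1$, let $y^*$ be the positive continuous rule that attains $H(g)$ when $A=g$. Apply the claim to $G=F(y^*,\cdot)$, for which $\alpha=1-\gamma>0$. Feasible dyadic step functions approximate $y^*$ uniformly from below, and their payoffs converge to $G$ uniformly in $\omega$. Hence $v^*\ge\mathcal Q_0[G]>H(g)$. ∎

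*Proof of Theorem 4.2.* If the $\sigma_i$ lie on a line, a Brownian motion orthogonal to that line certifies the payoff at zero.

In general, let $P\in\mathcal P_0$ certify the payoff at $O$. Then $\sigma_i\cdot X_T\le O$ almost surely and $E_P[\sigma_i\cdot X_T]=0$, so $O\ge0$. If $O=0$, every $\sigma_i\cdot X_T$ vanishes almost surely. Then every $\sigma_i$ lies in the kernel of $T^{-1}E_P\int_0^Ta_s\,ds\in\mathcal A$, so the $\sigma_i$ span at most one dimension. The last statement is Corollary 3.3(iv) with $\Lambda=1$. ∎
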